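# On the Critical Smoothness of Confirmation Bias for Exact Topology Inference in Large Cyber-Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one passively observed opinion trajectory determines a large directed network whose members have unknown confirmation biases. The analyst knows the source opinions, a degree bound $d$, a lower bound on the nonzero weights, and a bound on the Hölder norm of order $r\ge1$ of the bias functions.

A critical smoothness is found for a benchmark: a random $d$-regular network on $n$ individuals, with fixed $d\ge5$, uniform innate opinions, and a source whose true influence is constant. If each individual's weights have sum $\theta$ and Euclidean norm $\rho$, the critical value is $r_*=\ln\rho/\ln\theta$. The following holds with probability tending to one. For $r<r_*$, a network that shares an arbitrarily small fraction of the true edges generates exactly the same trajectory for all time. For $r>r_*$, the topology is determined, and the tolerable measurement error $e^{-b}$ has a sharp threshold at
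$$b=\sqrt{\frac{2(d+1)\ln(1/\rho)\,\ln n}{1-r_*/r}} .$$

The positive result extends to unknown weights and biases with contracting dynamics and independent innate opinions of bounded density, on any network that satisfies a local growth condition. The inference algorithm runs in polynomial time for fixed $d$.

## I. Introduction

Methods that recover a network from the states of its nodes can be grouped by where their information comes from. In the first group the network is excited, either by persistent noise [1], [2] or by stubborn agents over many discussions [3]. In the second group it is only watched while it relaxes to equilibrium, and the topology is computed from that one trajectory [4], [5].

Exact results in the second group use a known parametric form of the dynamics. For analytic systems with a finite dictionary and noiseless data, Boullé, Halikias, Otto and Townsend [6] prove that either almost every experiment identifies the coefficients or none does. There are serious obstacles beyond this setting. Uncertain coupling functions limit reconstruction [7]. One trajectory identifies a general continuous vector field only if the flow is topologically transitive [8]. Prasse and Van Mieghem [9] observe numerically that very different networks can produce nearly the same transient.

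In social networks the parametric form is in doubt, because each person discounts distant opinions in her own way. Mao and Akyol [5] study this confirmation bias in the model of [10]. They infer the network exactly when the bias is piecewise linear and the information sources are controlled, or when there is no bias. When the bias model is unknown, they recover exactly only the neighbors of individuals who follow no source. The later work [11] allows noise, but keeps a linear bias and needs cooperating sources to infer it.

We study the unknown-bias problem of [5] in large sparse networks. Our contributions are as follows.

- We give an algorithm that exactly infers the topology from $O(\sqrt{\ln n})$ snapshots with $O(\sqrt{\ln n})$ digits each. It requires contracting dynamics, independent innate opinions of bounded density, a local growth condition on the network, and smoothness $r>r_*$ (Theorem 1). Adding five random links per individual to any bounded-degree network ensures the growth condition with high probability (Proposition 1).
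- For the random regular benchmark, we prove that this result is optimal in two ways.
  - If $r<r_*$, the bias can counterfeit almost every neighborhood at once, even against exact data of infinite length (Theorem 2).
  - If $r>r_*$, the precision used by the algorithm is necessary, including its leading constant (Theorem 3).

The proofs borrow several ideas. Eliminating a nonparametric nuisance from a linear equation is the theme of partially linear regression [12]. The squared logarithm behind the precision threshold is that of the Kolmogorov–Tikhomirov entropy of analytic functions [13]. The counterfeit bias is an elementary Whitney-type interpolant [14].

Section II presents the model, the closest prior method and three inference problems. Sections III, IV and V solve these problems, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The individuals are $1,\dots,n$, and $N_i=\{j:w_{i,j}>0\}$ is the set of neighbors of $i$. A *chain* of length $k$ is a sequence $v_0,\dots,v_k$ with $v_{l+1}\in N_{v_l}$. Its weight is $\prod_l w_{v_l,v_{l+1}}$. The distance from a set to $z$ is the length of a shortest chain from that set to $z$.

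For $r\ge1$, put $q=\lceil r\rceil-1$. For a function $g$ on $[0,1]$, $\|g\|_r$ is the largest of $\sup|g|,\dots,\sup|g^{(q)}|$ and the $(r-q)$-Hölder constant of $g^{(q)}$. In particular, $\mathrm{Lip}(g)\le\|g\|_r$.

Constants $C$, $K$ and those in $O(\cdot)$ depend only on the fixed parameters, and never on $n$ or the precision. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### B. Social Network Model

After the resistance parameter is eliminated, the dynamics of [5], [10] read $x(0)=s$ and $x(k+1)=\Phi(x(k))$, where
$$
\Phi_i(x)=s_i+\sum_j w_{i,j}(x_j-s_i)+\sum_{a=1}^m g_{i,a}(|x_i-u_a|)\,(u_a-s_i).\tag{1}
$$
Here $s\in[0,1]^n$ holds the innate opinions. The source opinions $u_a\in[0,1]$ are known and uncontrolled. The function $g_{i,a}$ describes the confirmation bias, and it vanishes if $i$ does not follow source $a$.

Fix $m$, $d$, $\underline w>0$, $r\ge1$ and $B\ge1$. An instance $(W,g,s)$ is *admissible* if the following hold for every $i$:

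1. $w_{i,i}=0$, at most $d$ of the weights $w_{i,j}$ are nonzero, and these are at least $\underline w$;
2. each $g_{i,a}$ is nonnegative and nonincreasing, with $\|g_{i,a}\|_r\le B$;
3. $\sum_j w_{i,j}+\sum_a g_{i,a}(0)\le1$.

Opinions then stay in $[0,1]$. The instance is *$\theta$-contractive* if $\sum_jw_{i,j}+\sum_a\mathrm{Lip}(g_{i,a})\le\theta<1$ for every $i$. In that case $\Phi$ is a $\theta$-contraction in the maximum norm, so
$$\|x(k)-x(l)\|_\infty\le\theta^k,\qquad l\ge k.\tag{2}$$

We use a small-world model in the spirit of [15]. Let $5\le\ell\le d$. Take any loopless *base* network in which each individual has at most $d-\ell$ neighbors and is a neighbor of at most $d$ individuals. Add the *links* $v\to\varphi_p(v)$, $p=1,\dots,\ell$, which make $\varphi_p(v)$ a neighbor of $v$. The $\varphi_p$ are independent uniform permutations, conditioned on creating no loop or repeated edge.

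Each permutation must avoid a bounded number of positions per row and column. The conditioning event therefore has probability bounded away from zero, by the standard Poisson approximation [16, Ch. 4]. We may thus ignore it when proving that an event holds w.h.p.

**Definition 1 (Benchmark).** Fix $d\ge5$, weights $\omega_1,\dots,\omega_d>\underline w$ and $\beta>0$, and put
$$\theta=\sum_p\omega_p,\qquad \rho=\Big(\sum_p\omega_p^2\Big)^{1/2},\qquad \alpha=1-\theta-\beta .$$
Assume $\alpha>0$. The *benchmark* has an empty base, $\ell=d$ and $w_{v,\varphi_p(v)}=\omega_p$. Everyone follows one source, of opinion $0$, with the constant weight $g\equiv\beta$. The innate opinions are independent and uniform on $[0,1]$, and independent of the network.

The benchmark is admissible and $\theta$-contractive. The analyst knows only that the instance is admissible.

### C. Related Prior Work

With $z(k)=x(k+1)-x(k)$, the method of [5] estimates $W$ by $QP^{-1}$, where
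$$P=\sum_k z(k)z(k)^\top,\qquad Q=\sum_k z(k+1)z(k)^\top .$$
An unknown bias leaves an uncontrolled error in the row of every follower. The method also needs more than $n$ snapshots, and it is exponentially ill-conditioned. Indeed, testing $P$ on a unit vector orthogonal to $z(0),\dots,z(n-2)$ and using (2) gives
$$\lambda_{\min}(P)\le n\theta^{2(n-1)}/(1-\theta^2),$$
however long the record is. This agrees with the saturation reported in [5] and [9].

### D. Problem Formulation

We extend the uniqueness notion of [5] to finite precision.

**Definition 2 (Solvability).** An instance with trajectory $x$ is *$\sigma$-solvable* if every admissible instance whose trajectory satisfies $\sup_{k\ge0}\|\tilde x(k)-x(k)\|_\infty\le\sigma$ has the same topology.

The case $\sigma=0$ corresponds to exact data. Solvability at one value of $\sigma$ implies solvability at every smaller value.

**Inference Problem I:** With **unknown bias** and **uncontrolled sources**, exactly infer the topology from finitely many rounded snapshots.

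**Inference Problem II:** Determine how **rough** the bias must be for exact data of infinite length to be insufficient.

**Inference Problem III:** Determine the **least precision** at which the topology is solvable.

For $0<\rho<\theta<1$ and $\sigma=e^{-b}$, the answers involve
$$
L=\ln\frac1\rho,\qquad \Lambda=\ln\frac1\theta,\qquad r_*=\frac L\Lambda,\qquad H=\frac{b^2}{2L}\Big(1-\frac{r_*}{r}\Big).\tag{3}
$$

## III. Inference Problem I

### A. Solvability of Inference Problem I

The bias acts on an individual's own opinion. Passing through it therefore costs a time step without crossing an edge. Influence that crosses an edge at every step is unaffected by the bias.

**Lemma 1.** For every instance, $x_v(k)-[W^ks]_v$ depends only on the innate opinions of individuals at distance less than $k$ from $v$.

*Proof:* See Appendix A.

A *candidate* for $i$ is a set $S$ with $i\notin S$ and $|S|\le d$. For a candidate $S\ne N_i$, put
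$$U=\{i\}\cup N_i\cup S,\qquad D=N_i\,\triangle\,S .$$
The *front* $F_k$ consists of the individuals $z$ at distance $k$ from $U$ whose shortest chain from $U$ is unique and starts in $D$. Let $\pi(z)$ be the weight of that chain.

**Definition 3.** A weighted network has *$\rho$-fronts up to time $T$* if, for every $i$ and every candidate $S\neq N_i$,
$$\sum_{z\in F_k}\pi(z)^2\ge \underline w^2\rho^{2k},\qquad 0\le k\le T .$$

This condition allows an arbitrarily clustered base network.

**Proposition 1.** Let $T=o(\ln n)$. W.h.p. the small-world network has $\rho$-fronts up to time $T$ for all admissible weights such that $\sum_{p=1}^{\ell} w_{v,\varphi_p(v)}^2\ge\rho^2$ for every $v$.

*Proof:* See Appendix B.

### B. Exact Solution to Inference Problem I

Let $\mathcal P$ be the set of functions
$$P(t)=\gamma_0+\sum_{a=1}^m\sum_{l=1}^q\gamma_{a,l}\,|t-u_a|^l$$
whose coefficients have modulus at most $1+3mB$.

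**Algorithm 1: Inference Algorithm for Problem I**

*Input:* a record $y(0),\dots,y(T+1)\in[0,1]^n$ with $\|y(k)-x(k)\|_\infty\le\sigma$.

For each $i$ and each candidate $S$, accept $S$ if there are $\hat w_j\in[\underline w,1]$, $j\in S$, and $P\in\mathcal P$ such that, for $0\le k\le T$,
$$
\Big|y_i(k+1)-\sum_{j\in S}\hat w_jy_j(k)-P(y_i(k))\Big|\le(2+mB)\big(\sigma+|y_i(k)-y_i(T)|^r\big).\tag{4}
$$

*Output:* the accepted sets and their weights.

The algorithm solves at most $n^{d+1}$ linear programs, each with $O(1)$ variables and $O(T)$ constraints.

**Theorem 1.** Let $0<\rho<\theta<1$, $r>r_*$, $b\ge1$ and $T=\lceil b/L\rceil$. Fix admissible, $\theta$-contractive $W$ and $g$ with $\rho$-fronts up to time $T$. Let the innate opinions be independent, with densities bounded by a constant $M$.

1. With probability at least $1-n^{d+1}e^{-H+Kb}$, the instance is $\sigma$-solvable, and for every record with errors at most $\sigma$, Algorithm 1 accepts exactly $N_i$ for every $i$.
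2. With probability at least $1-ne^{-H/4+Kb}$, for every such record, all weights that satisfy (4) with $S=N_i$ are within $\sigma^{(1-r_*/r)/2}$ of the true weights.

*Proof:* See Appendix C.

**Remark 1.** At time $k$, the front separates two neighborhoods by about $\rho^k$. Measurement errors hide $\sigma$. The bias, apart from its Taylor polynomial, hides $\theta^{rk}$. Step $k$ thus supplies about $\ln^+\!\big(\rho^k/(\sigma+\theta^{rk})\big)$ nats of information. These contributions sum to $H+O(b)$, and they all vanish when $\theta^r\ge\rho$.

**Remark 2.** Once the weights are known, (1) gives each individual's total bias term along the observed trajectory, with error $O(\sigma^{(1-r_*/r)/2})$.

## IV. Inference Problem II

This section and the next concern the benchmark. Put $X_v(k)=[W^ks]_v$. Since $x(k+1)=\alpha s+Wx(k)$,
$$x_v(k)=X_v(k)+\alpha\sum_{l<k}X_v(l).\tag{5}$$

We try to give individual $i$ false neighbors $j_1,\dots,j_d$, with slightly reduced weights $(1-\lambda)\omega_p$. The discrepancy to be hidden is measured by
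$$
Y(k)=X_i(k+1)-\lambda\theta X_i(k)-(1-\lambda)\sum_p\omega_pX_{j_p}(k).\tag{6}
$$

**Lemma 2.** For each $c\in(0,1)$ there is $\lambda_0>0$, and for each $\lambda\in(0,\lambda_0]$ there is $\delta>0$, with the following property. Let either $1\le T<\infty$ and $0<\sigma<1$, or $T=\infty$ and $\sigma=0$. Suppose that $i,j_1,\dots,j_d$ are distinct, that $s_i\ge c$, and that
$$|x_i(k)-x_i(l)|\ge c\,\theta^k,\qquad 0\le k<l\le T,\tag{7}$$
$$|Y(k)|\le\delta\,(\theta^{rk}+\sigma/T),\qquad 0\le k\le T.\tag{8}$$
Then there is a strictly decreasing bias $\tilde g$ which, with the neighbors $j_p$ and the weights $(1-\lambda)\omega_p$, gives $i$ an admissible, $\frac{1+\theta}2$-contractive update $\tilde\Phi_i$ satisfying
$$|\tilde\Phi_i(x(k))-x_i(k+1)|\le(1-\theta)\sigma/4,\qquad0\le k\le T.\tag{9}$$

*Proof:* See Appendix D.

Below the critical smoothness, the lemma applies with $\sigma=0$ to almost everyone.

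**Theorem 2.** Let $1\le r<r_*$ and $\varepsilon>0$. W.h.p. there is an admissible instance that has exactly the trajectory of the benchmark for all $k\ge0$, and in which at least $(1-\varepsilon)n$ individuals have a strictly decreasing bias and $d$ neighbors, none of them a true neighbor.

*Proof:* See Appendix E.

## V. Inference Problem III

We now show that the precision required by Theorem 1 cannot be lowered.

**Theorem 3.** Let $r\ge1$ and $0<\varepsilon<1$, and let $b$ be a fixed positive multiple of $\sqrt{\ln n}$.

1. If $H\le(d+1-\varepsilon)\ln n$, then w.h.p. the benchmark is not $\sigma$-solvable.
2. If $b^2/(2L)\le(d+1-\varepsilon)\ln n$, then w.h.p. solvability fails even among instances with the true bias functions, the true innate opinions and the weights $\omega_1,\dots,\omega_d$ in every row.

*Proof:* See Appendix F.

Proposition 1, Theorems 1–3 and monotonicity in $\sigma$ together give the following phase diagram.

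**Corollary 1.** For the benchmark and any fixed $\varepsilon\in(0,1)$, the following hold w.h.p.

- If $1\le r<r_*$, it is not even $0$-solvable.
- If $r=r_*$, it is not $e^{-b}$-solvable when $b$ is any fixed multiple of $\sqrt{\ln n}$.
- If $r>r_*$, it is $e^{-b}$-solvable for $b\ge(1+\varepsilon)b_*$ and not for $b\le(1-\varepsilon)b_*$, where
$$b_*=\sqrt{\frac{2(d+1)L\ln n}{1-r_*/r}} .$$

**Remark 3.** For equal weights, $r_*=1+\ln d/(2\ln(1/\theta))$. With $d=10$ and $\theta=0.9$, this is about $11.93$. In a large benchmark network, a bound on twelve derivatives of the bias then determines every edge. A bound on eleven leaves almost every edge in doubt.

**Remark 4.** As $r\to\infty$, $b_*$ decreases to $\sqrt{2(d+1)L\ln n}$. By part 2 of Theorem 3, this precision is needed even when the bias is known. The price of not knowing the bias is therefore the factor $(1-r_*/r)^{-1/2}$ in the number of digits.

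## VI. Conclusion

We have analyzed exact topology inference from one trajectory when the confirmation bias is unknown and the sources are uncontrolled. For the random regular benchmark, we have found the smoothness at which inference becomes possible and, above it, the exact leading order of the required precision. The algorithm attaining this threshold also applies to contracting dynamics with heterogeneous weights and biases on networks with $\rho$-fronts.

The thresholds are asymptotic in $n$ for fixed $d$, and we have not optimized the lower-order terms. The impossibility results are proved for the benchmark, relative to the admissible class. Further prior knowledge about the network may lower the required precision. Exact data at $r=r_*$, matching lower bounds for other instances, and faster algorithms remain open.

## Appendix A: Proof of Lemma 1

The difference is zero at $k=0$. By (1), $x(k+1)=Wx(k)+f(k)$, where $f_v(k)$ is a function of $s_v$ and $x_v(k)$. Hence
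$$x(k+1)-W^{k+1}s=W\big(x(k)-W^ks\big)+f(k).$$
By the induction hypothesis, the $v$th entry of each term on the right involves only innate opinions at distance at most $k$ from $v$. ∎

## Appendix B: Proof of Proposition 1

*Few links are bad.* Fix $i$ and reveal its links. For each $t\le d$ there are at most $2^dn^t$ candidates $S\ne N_i$ with $|S\setminus N_i|=t$. Fix one of them.

In breadth-first order, explore the links of all individuals other than $i$ at distance less than $T$ from $U$. There are $n^{o(1)}$ explored links. Each lands on any given individual with conditional probability at most $2/n$.

Measure *base distance* along base edges, ignoring their directions. Call an explored link *bad* if it lands within base distance $2T$ of $U$ or of the landing point of an earlier explored link. Each link is bad with conditional probability at most $n^{-1+o(1)}$. So $t+2$ or more bad links occur with probability at most $n^{-t-2+o(1)}$. By a union bound, w.h.p. every pair $(i,S)$ has at most $t+1\le2|D|$ bad links.

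Call an explored link *isolated* if it lands at base distance more than $T$ from $U$ and from the landing point of every other explored link. A link that is neither isolated nor bad lands within $T$ of a later link, which is then bad. A bad link lands within $T$ of at most one link that is not bad, since two such links would land within $2T$ of each other. Hence at most $4|D|$ links are not isolated.

*One tree is untouched.* At least $5|D|$ links leave $D$. For each of them, consider the chains of length at most $T$ that begin with it and use only links.

Suppose that each starting link had such a chain containing a non-isolated link. Cut each chosen chain at its first non-isolated link. The landing point of an isolated link is outside $U$ and is hit by no other explored link. Each cut chain can therefore be traced back uniquely from its last link. This gives at least $5|D|$ distinct non-isolated links, a contradiction.

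So, for some starting link, all these chains consist of isolated links. Let $z$ be the end of one of them, of length $k$. A shortest chain from $U$ to $z$ repeats no individual and uses no edge out of $i$. It must end with the isolated link into $z$. Otherwise $z$ would be within base distance $T$ of $U$ or of the landing point of another explored link. By induction on $k$, the given chain is the unique shortest one, and so $z\in F_k$.

Summing over these chains gives $\sum_{z\in F_k}\pi(z)^2\ge\underline w^2\rho^{2(k-1)}$ for $1\le k\le T$. For $k=0$ we have $F_0=D\neq\emptyset$. ∎

## Appendix C: Proof of Theorem 1

We use the following bound of Rudelson and Vershynin [17, Thm. 1.2], which rests on results of Rogozin and Ball.

> **(RV)** If the $s_z$ are independent with densities at most $M$, then $\sum_z a_zs_z$ has density at most $\sqrt2M/\|a\|_2$.

*Step 1: every consistent instance is accepted.* Consider any admissible instance whose trajectory is within $\sigma$ of the record. Let $Q_a$ be the Taylor polynomial of degree $q$ of $g_{i,a}$ at $|y_i(T)-u_a|$. Its coefficients in the monomial basis have modulus at most $eB$. Therefore
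$$P(t)=s_i\Big(1-\sum_jw_{i,j}\Big)+\sum_a(u_a-s_i)\,Q_a(|t-u_a|)$$
belongs to $\mathcal P$. The map $t\mapsto|t-u_a|$ is 1-Lipschitz, so Taylor's theorem gives
$$\big|g_{i,a}(|x_i(k)-u_a|)-Q_a(|y_i(k)-u_a|)\big|\le B\sigma+B|y_i(k)-y_i(T)|^r .$$
Replacing $x$ by $y$ in the remaining terms of (1) costs at most $2\sigma$. Thus (4) holds with this instance's neighbors and weights.

In particular, the true $N_i$ is always accepted. Taking $y=x$ also shows that if no other set is accepted, the true instance is $\sigma$-solvable.

*Step 2: reduction to finitely many events.* Suppose that $S\ne N_i$ is accepted for some record. Subtract its inequality (4) from that of the true instance. Use $|y_i(k)-y_i(T)|\le\theta^k+2\sigma$, replace $y$ by $x$, and round all coefficients away from zero to multiples of $\sigma$. We obtain
$$
\Big|\sum_{j\in N_i\cup S}c_jx_j(k)+R(x_i(k))\Big|\le C(\sigma+\theta^{rk}),\qquad0\le k\le T,\tag{10}
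$$
with $|c_j|\ge\tau:=\underline w$ for all $j\in D$. Here $R$ has the same form as the members of $\mathcal P$. All coefficients are bounded multiples of $\sigma$, so $(c,R)$ ranges over a deterministic set of size $e^{O(b)}$. The event (10) no longer involves the record.

Suppose instead that $N_i$ is accepted with an error of at least $\tau:=\sigma^\chi$ in the weight of some $j$, where $\chi=(1-r_*/r)/2$. Then (10) again holds, now with $S=N_i\setminus\{j\}$ and $D=\{j\}$. To treat both cases together, put $\chi=0$ in the first case.

*Step 3: the probability of one event.* Fix $i,S,c,R$ and $k$, and condition on all $s_z$ with $z\notin F_k$. By Lemma 1, this determines $x_v(l)$ for $v\in U$ and $l<k$. It also determines $x_i(k)$, because $i\notin D$.

The expression inside the modulus in (10) at time $k$ then equals a known number plus
$$\sum_{z\in F_k}c_{j(z)}\,\pi(z)\,s_z ,$$
where $j(z)\in D$ is the start of the shortest chain to $z$. The coefficient vector has norm at least $\tau\underline w\rho^k$. By (RV), the inequality at time $k$ has conditional probability at most
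$$
\min\Big\{1,\frac{C(\sigma+\theta^{rk})}{\tau\rho^k}\Big\}\le Ce^{-\phi(k)},\qquad \phi(k)=\big(\min\{b,r\Lambda k\}-Lk-\chi b\big)_+ .
$$
The earlier inequalities are determined by the conditioning, so these bounds multiply.

The graph of $\phi$ is a triangle over a subinterval of $[0,b/L]$. Its height is at most $b$, and its area is
$$\frac{b^2\,(1-r_*/r-\chi)^2}{2L\,(1-r_*/r)} .\tag{11}$$
This equals $H$ in the first case and $H/4$ in the second. The sum $\sum_k\phi(k)$ differs from the area by at most $b$. So (10) has probability at most $e^{-H+O(b)}$ or $e^{-H/4+O(b)}$, respectively.

Finally, sum over $(c,R)$, and over at most $n^{d+1}$ pairs $(i,S)$ or at most $nd$ pairs $(i,j)$. ∎

## Appendix D: Proof of Lemma 2

By (5) and (6),
$$
e(k):=Y(k)+\alpha\sum_{l<k}Y(l)=x_i(k+1)-\alpha s_i-\lambda\theta x_i(k)-(1-\lambda)\sum_p\omega_px_{j_p}(k).
$$
For a function $\Delta$ with $\|\Delta\|_r\le\lambda\theta/2$, put
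$$\tilde g(t)=\beta+\lambda\theta-\frac{\lambda\theta t+\Delta(t)}{s_i}.$$
This function is strictly decreasing, and $\|\tilde g-\beta\|_r\le2\lambda/c$. Recall that $0<\beta<1-\theta$, $\omega_p>\underline w$ and $B\ge1$. The new update is therefore admissible and $\frac{1+\theta}2$-contractive once $\lambda\le\lambda_0(c)$. Substitution into (1) gives
$$x_i(k+1)-\tilde\Phi_i(x(k))=e(k)-\Delta(x_i(k)).\tag{12}$$

It remains to choose $\Delta$. Put $e_\infty=\alpha\sum_{l\le T}Y(l)$. By (8), $|e_\infty|\le C\delta$ and
$$|e(k)-e_\infty|\le2\sum_{l=k}^T|Y(l)|\le C\delta(\theta^{rk}+\sigma).$$
So there are numbers $a_k$ with $|a_k|\le C\delta\theta^{rk}$ and $|e(k)-e_\infty-a_k|\le C\delta\sigma$. Take a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$, and define
$$\Delta(t)=e_\infty+\sum_{k\le T}a_k\,\psi\Big(\frac{2(t-x_i(k))}{c\,\theta^k}\Big).$$
By (7), the summands have disjoint supports, and $\Delta(x_i(k))=e_\infty+a_k$.

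For $l\le q$, the $l$th derivative of the $k$th summand is at most $C\delta c^{-r}\theta^{(r-l)k}$. Since $q<r$, the series converges in $C^q$ even when $T=\infty$. The $q$th derivative of each summand has $(r-q)$-Hölder constant at most $C\delta c^{-r}$. Any two points meet at most two supports, so $\|\Delta\|_r\le C\delta c^{-r}$.

For small $\delta$ this norm is at most $\lambda\theta/2$, and (12) gives (9). ∎

## Appendix E: Proof of Theorem 2

*Step 0: local structure.* This step is also used in Appendix F. Call $v$ *$R$-clean* if the chains of length at most $R$ from $v$ have distinct ends. Exploring these chains shows that $v$ fails to be clean with probability $O(d^{2R+2}/n)$. So, for $R=o(\ln n)$, w.h.p. all but $o(n)$ individuals are clean. By regularity, each ball of radius $R$ meets at most $d^{2R+2}$ such balls.

Given the network, if $v$ is clean then $X_v(0),\dots,X_v(R)$ are independent. Each $X_v(k)$ is a weighted sum of independent uniform variables, whose law $\mu_k$ does not depend on $v$ or $n$. This law is log-concave and symmetric about $\theta^k/2$. Its support is $[0,\theta^k]$ and its variance is $\rho^{2k}/12$.

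*Step 1: control at all times.* We use two published results.

- For a fixed polynomial in independent uniform permutation matrices, the operator norm on $\mathbf 1^\perp$ converges in probability to the norm of the same polynomial in free generators, acting in the regular representation of the free group (Bordenave and Collins [18]).
- Convolution by a function supported on the words of length $k$ in a free group has operator norm at most $k+1$ times the $\ell^2$ norm of the function (Haagerup [19]).

Hence $\|W^k|_{\mathbf 1^\perp}\|_2\le(k+2)\rho^k$ w.h.p. for each fixed $k$. Since $r<r_*$, we can choose $\rho_1\in(\rho,\theta^r)$ and then $k_1\ge1$ with $(k_1+2)\rho^{k_1}\le\rho_1^{k_1}$. The space $\mathbf 1^\perp$ is invariant and $\|W\|_2\le\theta$. By submultiplicativity, w.h.p. $\|W^k|_{\mathbf 1^\perp}\|_2\le C\rho_1^k$ for all $k\ge0$ simultaneously.

Let $\bar s$ be the average innate opinion, and put
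$$\xi_v(k)=X_v(k)-\theta^k\bar s=[W^k(s-\bar s\mathbf 1)]_v .$$
By the Cauchy–Schwarz inequality,
$$\frac1n\sum_v|\xi_v(k)|\le C\rho_1^k,\qquad k\ge0.\tag{13}$$

*Step 2: the empirical distribution.* Let $\mathcal B$ be the separable Banach space of sequences $f$ with $\theta^{-rk}f(k)\to0$, normed by $\sup_k\theta^{-rk}|f(k)|$. Let $\mu$ be the law of a sequence $\xi$ with independent entries such that $\xi(k)+\theta^k/2$ has law $\mu_k$. Since $\rho<\theta^r$, this law is carried by $\mathcal B$.

We claim that $n^{-1}\sum_vG(\xi_v)\to\int G\,d\mu$ in probability for every bounded Lipschitz function $G$ on $\mathcal B$. Setting all entries after time $R$ to zero changes either side by at most $C\,\mathrm{Lip}(G)\sum_{k>R}(\rho_1/\theta^r)^k$, by (13) and the variances of the $\mu_k$. For fixed $R$, the truncated averages converge by Step 0, Chebyshev's inequality and $\bar s\to1/2$. Letting $R\to\infty$ proves the claim.

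Approximating indicators from below, we conclude that for each open set $O\subset\mathcal B$ and each $\eta>0$, w.h.p.
$$|\{v:\xi_v\in O\}|\ge(\mu(O)-\eta)\,n.\tag{14}$$

*Step 3: typical trajectories are separated.* For $(\bar s,\xi)\in\mathbb R\times\mathcal B$, put $X(k)=\theta^k\bar s+\xi(k)$ and define a scalar trajectory $x(k)$ by (5). Let
$$h(k)=\theta^{-k}\big(x(k)-x(\infty)\big)=\theta^{-k}\Big(X(k)-\alpha\sum_{l\ge k}X(l)\Big).$$
Since $r\ge1$, the map $(\bar s,\xi)\mapsto h\in\ell^\infty$ is continuous, and $h(k)\to\bar s\beta/(1-\theta)$. So the separation
$$\operatorname{sep}(\bar s,\xi)=\inf_{k<l}\theta^{-k}|x(k)-x(l)|=\inf_{k<l}|h(k)-\theta^{l-k}h(l)|$$
is continuous.

Moreover, $\operatorname{sep}(1/2,\xi)>0$ for $\mu$-almost every $\xi$. The terms with large $k$ are bounded away from zero because $h$ has a nonzero limit. For each remaining $k$, it suffices that $x(k)\neq x(l)$ for all $k<l\le\infty$. This holds almost surely, because $\xi(k)$ has a density, is independent of the other entries, and enters $x(k)-x(l)$ with coefficient $1-\alpha\ne0$.

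*Step 4: false neighbors exist.* Almost surely we also have $\sup_k\theta^{-k}|\xi(k)|<1/2$. Fix $\xi$ with this property and with positive separation. Choose $c>0$ smaller than both $1/2+\xi(0)$ and $\operatorname{sep}(1/2,\xi)$. For sufficiently small $\lambda\in(0,\lambda_0(c)]$, the sequence
$$f(k)=\frac{\xi(k+1)-\lambda\theta\xi(k)}{(1-\lambda)\theta}$$
lies in $\mathcal B$ and satisfies $|f(k)|\le\theta^k/2$ for all $k$.

Every ball around $f$ has positive $\mu$-measure. Indeed, for $\eta>0$ the events $|\xi'(k)-f(k)|\le\eta\theta^{rk}$, with $\xi'\sim\mu$, are independent and have positive probabilities. By Chebyshev's inequality, the probabilities of their complements are summable.

The terms containing $\bar s$ cancel in (6), which leaves
$$Y(k)=\xi_i(k+1)-\lambda\theta\xi_i(k)-(1-\lambda)\sum_p\omega_p\xi_{j_p}(k).$$
This vanishes when $\xi_i=\xi$ and every $\xi_{j_p}=f$. By continuity, there are open balls $O_\xi\ni\xi$ and $O'_\xi\ni f$ with the following property. Whenever $\xi_i\in O_\xi$, all $\xi_{j_p}\in O'_\xi$, and $\bar s$ is close enough to $1/2$, we have $s_i\ge c$, (7) and (8) with $T=\infty$ and $\sigma=0$.

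*Step 5: conclusion.* By separability, finitely many of the balls $O_\xi$ have a union of $\mu$-measure greater than $1-\varepsilon$. By (14), w.h.p. this union contains $\xi_i$ for at least $(1-\varepsilon)n$ individuals $i$. Also by (14), each corresponding $O'_\xi$ contains $\xi_j$ for at least $2d+1$ individuals $j$.

For each such $i$, choose distinct $j_1,\dots,j_d$ from the corresponding set, avoiding $N_i\cup\{i\}$, and apply Lemma 2. Make all these replacements at once and keep $s$. Every new update maps $x(k)$ exactly to $x_i(k+1)$. By induction on $k$, the trajectory is unchanged. ∎

## Appendix F: Proof of Theorem 3

*Step 1: independent individuals.* Let $T=\lceil2b/\Lambda\rceil$, so that $\theta^T\le\sigma^2$. By Step 0 of Appendix E and a greedy choice, w.h.p. there are disjoint sets $I_0,\dots,I_d$, each of size $N=n^{1-o(1)}$, whose members are $(T+1)$-clean and have pairwise disjoint balls of radius $T+1$. Fix such a network. The variables $X_v(k)$, for these individuals $v$ and $k\le T+1$, are all independent.

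By (RV), the density of $\mu_k$ is at most $\sqrt2\rho^{-k}$. By Chebyshev's inequality, $\mu_k$ gives mass at least $11/12$ to the points within $\rho^k$ of its mean. At most $2\sqrt2/5$ of this mass lies within $\rho^k/5$ of the mean. Since the density is symmetric and unimodal,
$$\text{the density of }\mu_k\text{ is at least }\rho^{-k}/5\text{ within }\rho^k/5\text{ of its mean.}\tag{15}$$

*Step 2: matches.* Put $c=\beta/4$ and $\lambda=\min\{\lambda_0(c),\rho/5\}$, and take $\delta$ from Lemma 2. Define
$$\zeta_k=\delta(\theta^{rk}+\sigma/T),\qquad \Pi=\prod_{k=0}^T\min\{1,\zeta_k/\rho^k\}.$$
If $r>r_*$, the area formula (11) with $\chi=0$ gives $-\ln\Pi\le H+O(b\ln b)$. If $r\le r_*$, every factor is at least $\min\{1,\delta\}$, so $-\ln\Pi=O(b)$. In both cases
$$\Pi\ge n^{-(d+1)+\varepsilon-o(1)}.\tag{16}$$

Call $(i,j_1,\dots,j_d)\in I_0\times\dots\times I_d$ a *match* if $|Y(k)|\le\zeta_k$ for $k\le T$ and
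$$|X_i(k)-\theta^k/2|\le\beta\rho^k/10,\qquad0\le k\le T+1.\tag{17}$$
By (15), the event (17) has probability at least $(\beta/25)^{T+2}$.

Condition on values of $X_i$ that satisfy (17). The variables $V(k)=\sum_p\omega_pX_{j_p}(k)$ are independent, with laws $\mu_{k+1}$. The value of $V(k)$ that makes $Y(k)=0$ differs from the mean of $V(k)$ by at most
$$\frac\beta{10}\cdot\frac{\rho^{k+1}+\lambda\theta\rho^k}{1-\lambda}\le\frac3{20}\rho^{k+1}.$$
By (15), the event $|Y(k)|\le\zeta_k$ has conditional probability at least $\frac1{50}\min\{1,\zeta_k/\rho^k\}$. So each tuple is a match with the same probability $\mathsf p\ge e^{-O(b)}\Pi$.

*Step 3: a match exists.* Let $Z$ count the matches. By (16), $\mathbb EZ=N^{d+1}\mathsf p\to\infty$. Disjoint tuples give independent events.

For two distinct tuples, choose an entry $v$ of the second that is absent from the first. Condition on the balls of all other entries, and reveal $X_v(0),X_v(1),\dots$ in order. Each $Y(k)$ of the second tuple contains a newly revealed variable, with a coefficient bounded away from zero. By the upper bound on the densities, the second tuple is a match with conditional probability at most $e^{O(b)}\Pi$.

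At most $(d+1)N^{2d+1}$ ordered pairs of tuples overlap. Therefore
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\frac{e^{O(b)}}N\longrightarrow0,$$
and w.h.p. there is a match.

*Step 4: a match defeats solvability.* By (17), $s_i\ge c$. By (5) and (17), for $k\le T$,
$$x_i(k)-x_i(k+1)=(\theta+\beta)X_i(k)-X_i(k+1)\ge\frac{\beta\theta^k}2-\frac{\beta\rho^k}5\ge c\,\theta^k .$$
So (7) holds, and Lemma 2 supplies a new update $\tilde\Phi_i$ satisfying (9). Its neighbors differ from $N_i$, because the chosen balls are disjoint. Keep $s$ and all other updates.

The function $\tilde\Phi_i-\Phi_i$ is 2-Lipschitz. By (2) and (9), its modulus at $x(k)$ is at most $(1-\theta)\sigma/4+2\sigma^2$ for all $k\ge0$. The new instance is $\frac{1+\theta}2$-contractive. Hence, for large $n$,
$$\sup_k\|\tilde x(k)-x(k)\|_\infty\le\frac2{1-\theta}\Big(\frac{(1-\theta)\sigma}4+2\sigma^2\Big)\le\sigma .$$
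This proves part 1.

For part 2, repeat Steps 2 and 3 with $\lambda=0$ and $\zeta_k=(1-\theta)\sigma/(8T)$. Now $-\ln\Pi\le b^2/(2L)+O(b\ln b)$, so (16) still holds. Given a match, change only the neighbors of $i$. By (12) with $\Delta=0$, the residual at time $k\le T$ is
$$|e(k)|\le(T+1)\zeta_0\le(1-\theta)\sigma/4 .$$
This is (9), and the final estimate of Step 4 applies. ∎
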